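\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\des}{\mathcal{D}}
\newcommand{\und}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\newcommand{\Lfour}[1]{\|#1\|_{L^4}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{aspt}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Effort Profiles in Causal Strategic Classification:\\ The Price of Total Uncertainty}
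\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents who modify causally related features in order to pass a linear classifier with a prescribed probability, and who hold Gaussian beliefs about \emph{both} the classifier and the causal graph. Efthymiou, Podimata, Sen and Ziani (2025) solve the agent's problem when the resulting vector of feature contributions is Gaussian, and suggest that total uncertainty is intractable. We give a polynomial-time approximation algorithm for total uncertainty and show that its factor is the best possible.

We assume that beliefs about different structural equations are independent and that causal effects have bounded kurtosis. This covers all graphs of bounded depth, however large the variances. For $\ell_p$-costs with $p\ge2$, our algorithm loses $\eps$ in passing probability and a factor $\gamma_p+\eps$ in cost, where $\gamma_p$ is the $L^p$-norm of a standard Gaussian. For $\ell_2$-costs this is an approximation scheme, and it lets the principal certify how desirable the agent's best responses are. For $p>2$, every factor below $\gamma_p$ is NP-hard. Without the kurtosis bound, every constant factor is NP-hard, even when the classifier is known.
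\end{abstract}

\section{Introduction}

A rejected loan applicant who wants to succeed next time faces two unknowns. She does not know how the lender weighs her features, and she does not know how far a change in one feature will move the others. A patient trying to lower a clinical risk score is in the same position. The two kinds of uncertainty \emph{multiply}: the return on effort is a sum, over causal paths, of products of unknown edge weights and an unknown classifier weight. A principal who wants to encourage particular kinds of effort must first be able to predict what such an agent will do.

Efthymiou, Podimata, Sen and Ziani~\cite{EPSZ} introduced a model of this problem in which the agent buys the cheapest effort profile that passes with probability $1-\delta$. Their positive results under incomplete information require the vector $\CC h$ of feature contributions to be Gaussian, as it is when only the classifier is uncertain. The agent's program is then convex, and for $\ell_2$-costs its solution has a semi-closed form \cite[Lemma~4 and Theorem~3]{EPSZ}. For \emph{total} uncertainty, over both the classifier and the graph, they give a simulated example in which the passing probability is not concave. They obtain neither an algorithm nor a hardness theorem for that case. We provide both, with matching factors.

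\vspace{5pt}
\noindent{\bf Summary of Contributions.} Let $\gamma_p=(\E|G|^p)^{1/p}$ for $G\sim\cN(0,1)$, so that $\gamma_2=1$.

\emph{Our Model:} In Section~\ref{sec:model}, we replace the requirement that $\CC h$ be Gaussian by independence across structural equations and a bound $\kappa$ on the kurtosis of causal effects. The Gaussian case corresponds to $\kappa=1$. We handle every fixed $\kappa$.

\emph{Total Uncertainty:} In Section~\ref{sec:total}, we compute in polynomial time a list of effort profiles that matches \emph{every} best response in cost (up to a factor $\gamma_p+\eps$), in passing probability and in desirability (Theorem~\ref{thm:main}). This yields an algorithm for the agent and a desirability test for the principal.

\emph{Computational Limits:} In Section~\ref{sec:limits}, we show that $\gamma_p$ is optimal already for $\kappa=3$ (Theorem~\ref{thm:hard}), and that the bound on $\kappa$ cannot be dropped (Proposition~\ref{prop:deep}).

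\vspace{5pt}
\noindent{\bf Related Work:}
Strategic classification~\cite{HMPW} has been studied with causal or effort graphs in~\cite{KR,MMH}, and more recently in connection with fairness~\cite{EFP} and recourse~\cite{AGJSZ}. Hikri and Rosenfeld~\cite{HR} compute best responses to a set of possible classifiers; their agents guard against the worst case, which gives a convex program. In causal recourse, Karimi et al.~\cite{KKSV} place independent priors on the structural equations, and Li et al.~\cite{LSKK} add ambiguity about the graph. Both apply gradient search to a criterion based on the mean and standard deviation. We know of no earlier approximation guarantee for the program of~\cite{EPSZ} under total uncertainty.

The closest algorithmic results are approximation schemes for threshold probabilities of sums of \emph{independent} random variables~\cite{LY,DDDMS,De}. Among these, De~\cite{De} also works under a kurtosis bound. Our summands are dependent: many small terms may share a random scale, so their sum need not be close to Gaussian.

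Several of our tools are borrowed. We use the energy argument behind weak regularity~\cite{FK} and Maurey's sampling method~\cite{Pisier}. Driving down the correlations of a convex relaxation before rounding it is in the spirit of~\cite{BRS}. The relaxation of an $\ell_p$-constraint, and the constant $\gamma_p$, come from work on the $\ell_p$ Grothendieck and subspace approximation problems~\cite{KNS,DTV}, and our lower bound reduces from the hardness theorem of~\cite{GRSW}. Our anti-concentration proof adapts the stopping argument for reverse H\"older inequalities~\cite{Kaz}. The new steps are the comparison of dependent sums in Lemma~\ref{lem:compare}, the search procedure built on it, and the reductions.

\section{Model}\label{sec:model}

We use the model of~\cite{EPSZ}. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$.

\subsection{Features, Effort and Best Responses}

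The features $1,\dots,d$ are the nodes of a directed acyclic graph, listed in topological order. The entry $A_{ij}$ of the adjacency matrix is the weight of the edge $i\to j$, and the \emph{contribution matrix} is $\CC=(I-A)^{-1}$. An effort profile $e\in\R^d$ changes the features by $\CC^\top e$. Under the classifier $h$, it therefore changes the score by
\[
S(e)=Z^\top e,\qquad Z=\CC h .
\]
The agent must gain $\alpha>0$ in order to pass. With probabilities taken over her beliefs about $A$ and $h$, put
\[
\pi(e)=\bP[S(e)\ge\alpha],\qquad \Cost(e)=\Big(\sum_f c_f|e_f|^p\Big)^{1/p}\quad(c_f>0).
\]
A \emph{best response at level $\delta$} is a minimizer of
\begin{equation}\label{eq:br}
\OPT(\delta)=\min\{\Cost(e):\ \pi(e)\ge1-\delta\}.
\end{equation}
Since $\pi$ is upper semicontinuous, a minimizer exists whenever the program is feasible.

The principal splits the features into a desirable set $\des$ and an undesirable set $\und$. We write $\beta(e)=\|e_\des\|/\|e\|$ for $e\neq0$. A profile is \emph{$\beta$-desirable} if $\beta(e)\ge\beta$.

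\subsection{Agent Beliefs}

The column $A_j$ of $A$ holds the coefficients of the structural equation of feature $j$.

\begin{aspt}\label{as:ind}
The vectors $A_1,\dots,A_d,h$ are independent and Gaussian. Each has an arbitrary mean and an arbitrary, possibly singular, covariance matrix.
\end{aspt}

This assumption is in force throughout. It holds, for example, if the edge weights are independent of each other and of the classifier.

\begin{defn}
The prior on the graph has \emph{kurtosis at most $\kappa$} if $\E(\CC v)_f^4\le\kappa\big(\E(\CC v)_f^2\big)^2$ for every feature $f$ and every fixed $v\in\R^d$.
\end{defn}

This places no restriction on the prior over the classifier.

\begin{prop}\label{prop:kappa}
One may take:
\begin{enumerate}
\item $\kappa=1$ if the graph is known, and $\kappa=3$ if no directed path has two uncertain edges;
\item $\kappa=9^k$ if every directed path has at most $k$ uncertain edges;
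\item $\kappa=9\exp(6\varrho)$, at any depth, if the edge weights are independent $\cN(m_a,\sigma_a^2)$ with $m_a>0$, and $\sum_a\sigma_a^2/m_a^2\le\varrho$ along every directed path.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:model} for the proof. Any instance in which $\CC h$ is Gaussian is equivalent to one with no edges whose classifier prior is the law of $\CC h$. The setting of \cite[Theorem~3]{EPSZ} thus falls under $\kappa=1$.

\paragraph{Computation.} Inputs are rational, and $p$ is a fixed rational number. We describe square roots, eigenvectors and Gaussian samples as exact. The analysis has slack wherever they are used, so polynomially many bits suffice.

\section{The Total Uncertainty Setting}\label{sec:total}

We first state the main theorem, then describe the structure behind it, and finally apply it to desirability.

\subsection{Computing Near-Optimal Effort}

\begin{thm}\label{thm:main}
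Fix $p\ge2$, $\kappa\ge1$ and $\eps\in(0,1)$. There is a randomized polynomial-time algorithm that, given an instance of kurtosis at most $\kappa$, outputs a list of effort profiles with the following property, with probability at least $0.99$. For every $\delta\in(0,\frac12]$ and every best response $e^\star$ at level $\delta$, some $e$ in the list satisfies
\[
\Cost(e)\le(\gamma_p+\eps)\,\Cost(e^\star),\qquad
\pi(e)\ge\pi(e^\star)-\eps,\qquad
|\beta(e)-\beta(e^\star)|\le\eps .
\]
\end{thm}

We prove this in Appendix~\ref{app:main}. The degree of the polynomial depends on $\kappa$ and $\eps$.

\begin{cor}\label{cor:br}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,\frac12]$ and $\OPT(\delta)<\infty$. In polynomial time and with probability at least $0.98$, the agent can find $e$ with $\pi(e)\ge1-\delta-\eps$ and $\Cost(e)\le(\gamma_p+\eps)\OPT(\delta)$.
\end{cor}

\begin{proof}
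Compute the list with accuracy $\eps/3$, and estimate $\pi$ on it to within $\eps/3$ by sampling. Return the cheapest profile whose estimate is at least $1-\delta-2\eps/3$.
\end{proof}

An agent who insists on $\pi(e)\ge1-\delta$ can run the algorithm at level $\delta-\eps$, and pays at most $(\gamma_p+\eps)\OPT(\delta-\eps)$.

\subsection{The Structure of Effort Profiles}

The score is a polynomial in Gaussians, possibly of high degree. Revealing the structural equations from the classifier backwards turns it into a martingale.

\begin{lem}\label{lem:mart}
In polynomial time one can compute $n\le d(d+1)$, $\mu\in\R^d$ and $L\in\R^{n\times d}$ such that
\[
S(e)=\mu^\top e+\sum_{i=1}^n(Le)_i\,\xi_iW_i\qquad\text{for all }e .
\]
Here the $\xi_i$ are independent standard Gaussians, and $W_i$ is an efficiently computable function of $\xi_1,\dots,\xi_{i-1}$ with $\E W_i^2=1$ and $\E W_i^4\le3\kappa$.
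\end{lem}

Next, the score cannot concentrate near the threshold. This lets us replace the event of passing by a smooth test function.

\begin{lem}\label{lem:anti}
Let $\kappa'=27\kappa$, $x\in\R$, and $Y=S(e)-x$ with $\Ltwo{Y}>0$. For every integer $k\ge0$,
\[
\bP\big[|Y|\le(16\kappa')^{-k/2}\Ltwo{Y}\big]\le\Big(1-\frac1{8\kappa'}\Big)^k .
\]
\end{lem}

The proofs are in Appendices~\ref{app:mart} and~\ref{app:anti}.

Now fix $\Lambda\ge1$, let $V_i$ be $W_i$ clipped to $[-\Lambda,\Lambda]$, and let $\cF_j=\sigma(\xi_1,\dots,\xi_j)$. Define
\[
T(u)=u_0+\sum_{i=1}^nu_i\xi_iV_i,\qquad Q(t)=\sum_{i=1}^nt_iV_i^2 .
\]
We will split a coefficient vector into a \emph{center} $z$ and a \emph{residual} $r$. We want the residual to act only as Gaussian noise with random variance $Q(q)$, where $q\in\R^n_{\ge0}$ stands in for $r^2=(r_i^2)_{i=1}^n$. For an independent standard Gaussian $G$, the characteristic function of $T(z)+\sqrt{Q(q)}\,G$ at $\theta$ is $\E H$, where
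\[
H=H_{z,q,\theta}=\exp\big(\ii\theta T(z)-\theta^2Q(q)/2\big).
\]
For an interval $I=\{j+1,\dots,l\}$, let $K_I=K_{I,z,q,\theta}$ be the real positive semidefinite matrix with
\[
r^\top K_Ir=\E\Big|\,\E\Big[H\sum_{i\in I}r_i\xi_iV_i\ \Big|\ \cF_j\Big]\Big|^2 .
\]

\begin{lem}\label{lem:compare}
We have $\tr K_I\le\Lambda^2$. If $\|r\|\le2$, then for every partition of $\{1,\dots,n\}$ into intervals $I$,
\begin{multline*}
\big|\E\exp(\ii\theta T(z+r))-\E H\big|\\
\le C\Big(|r_0|+\Ltwo{Q(r^2)-Q(q)}+\Big(\sum_I\|r_I\|^4\Big)^{1/2}+\sum_I\big(r^\top K_Ir\big)^{1/2}\Big),
\end{multline*}
where $C$ depends only on $\theta$ and $\Lambda$.
\end{lem}

The proof is in Appendix~\ref{app:compare}. The trace bound is what makes an algorithm possible. If $r^\top K_Ir$ is large, then $r$ has a large component along an eigenvector of $K_I$, and moving the center in that direction shortens $r$ by a fixed amount. This can happen only a bounded number of times, so polynomially many centers suffice. Given the right center, a convex program finds a cheap Gaussian distribution over residuals, and we sample from it.

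\subsection{$\beta$-desirability under Total Uncertainty}

The desirability condition of \cite[Corollary~2]{EPSZ} applies when $\CC h$ is Gaussian with covariance proportional to the identity. Theorem~\ref{thm:main} gives a test that needs neither property.

\begin{cor}\label{cor:beta}
Let $p=2$, fix $\kappa$ and $\eps$, and suppose that $\eps<\delta\le\frac12$ and $\OPT(\delta-\eps)<\infty$. In polynomial time and with probability at least $0.9$, the principal can find profiles $e^-$ and $e^+$ such that:
\begin{enumerate}
\item every best response $e^\star$ at level $\delta$ satisfies $\beta(e^-)-\eps\le\beta(e^\star)\le\beta(e^+)+\eps$;
\item $\pi(e^\pm)\ge1-\delta-\eps$ and $\Cost(e^\pm)\le(1+\eps)\OPT(\delta-\eps)$.
\end{enumerate}
\end{cor}

\begin{proof}
Use accuracy $\eps'=\eps/3$ throughout. Corollary~\ref{cor:br} at level $\delta-\eps'$ returns a profile whose cost $b$ lies in $[\OPT(\delta),(1+\eps')\OPT(\delta-\eps)]$. From the list, keep the profiles of cost at most $(1+\eps')b$ and estimated passing probability at least $1-\delta-2\eps'$. They all satisfy the second claim, and they include a match for every $e^\star$. Let $e^-$ and $e^+$ minimize and maximize $\beta$ among them.
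\end{proof}

So the principal either certifies that all best responses are $\beta$-desirable, or obtains an approximate best response that is not $(\beta+\eps)$-desirable.

\section{Computational Limits}\label{sec:limits}

The factor $\gamma_p$ cannot be improved.

\begin{thm}\label{thm:hard}
Fix $p>2$ and $1\le\rho<\gamma_p$. Every nonempty open subinterval of $(0,\frac12)$ contains a rational $\delta$ for which there are constants $\eps,b>0$ such that it is NP-hard to distinguish
\[
\OPT(\delta)\le b\qquad\text{from}\qquad\OPT(\delta+\eps)>\rho b .
\]
This holds for instances that are feasible at level $\delta$, have independent weights, and have no path with two uncertain edges.
\end{thm}

We prove this in Appendix~\ref{app:hard}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Corollary~\ref{cor:br} therefore fails for $\kappa\ge3$ if $\gamma_p$ is replaced by any smaller constant. In the hard instances, revealing either the classifier or the graph makes $\CC h$ Gaussian, so the difficulty comes entirely from their combination.

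The reduction uses an effect that is absent when $\CC h$ is Gaussian and $\delta\le\frac12$: an agent can gain by \emph{buying mean-zero noise}. Noise helps if its scale is larger under the classifiers that she would narrowly fail than under those that she would narrowly pass.

\begin{prop}\label{prop:deep}
There is $\eps>0$ such that, for all fixed $p\ge1$ and $\rho\ge1$, it is NP-hard to distinguish $\OPT(\delta)\le b$ from $\OPT(\delta+\eps)>\rho b$ when the kurtosis is unrestricted and $b$ and $\delta\le\frac12$ are part of the input. This holds with a known classifier and independent edge weights.
\end{prop}

See Appendix~\ref{app:deep} for the proof.

\begin{remark}
In~\cite{EPSZ}, $\CC h$ is treated as Gaussian whenever only the edge weights are uncertain. This is correct if no path has two uncertain edges, but a product of Gaussians is not Gaussian. Proposition~\ref{prop:deep} shows that tractability in that model does not extend to all acyclic graphs unless $\mathrm P=\mathrm{NP}$.
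\end{remark}

\section{Discussion}

With independent structural equations and bounded kurtosis, and allowing an arbitrarily small loss in probability, the approximation threshold of the agent's problem is exactly $\gamma_p$ for every $p\ge2$. In particular, the tractability of $\ell_2$-costs survives total uncertainty in approximate form.

Three limitations remain. First, the exponent of our running time is very large, and when $\CC h$ is Gaussian the exact convex program of~\cite{EPSZ} is still the method to use. Second, we do not treat beliefs that are correlated across structural equations. Third, we have no algorithm for $p<2$. The reduction behind Theorem~\ref{thm:hard} is valid for every $p\ge1$, so a constant factor in that range would give one for the $\ell_p$-to-$\ell_2$ distortion of a subspace; see~\cite{Bha} for recent work on the hardness of subspace distortion.

\appendix

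\section{Proof of Proposition~\ref{prop:kappa}}\label{app:model}

We begin with an inequality that is used several times. Let the $\xi_i$ be independent standard Gaussians, and let $U_i\in L^4$ depend only on $\xi_1,\dots,\xi_{i-1}$. Then, for $x\in\R$,
\begin{equation}\label{eq:four}
\Big\|x+\sum_i\xi_iU_i\Big\|_{L^4}^2\le x^2+3\sum_i\Lfour{U_i}^2 .
\end{equation}
This follows by induction. Indeed, if $\xi$ is independent of $(X,U)$, then
\[
\E(X+\xi U)^4=\E X^4+6\E X^2U^2+3\E U^4\le\big(\Lfour{X}^2+3\Lfour{U}^2\big)^2 .
\]
The terms $x,\xi_1U_1,\xi_2U_2,\dots$ are also orthogonal in $L^2$.

In part~1, $(\CC v)_f$ is constant or Gaussian, respectively. In part~2, it is a polynomial $P$ of degree at most $k$ in Gaussians, and hypercontractivity gives $\Lfour{P}\le3^{k/2}\Ltwo{P}$ \cite[Chapter~5]{Janson}.

For part~3, an edge weight has fourth moment $m_a^4+6m_a^2\sigma_a^2+3\sigma_a^4\le m_a^4\exp(6\sigma_a^2/m_a^2)$. The triangle inequality over paths gives
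\[
\Lfour{\CC_{fi}}\le\exp(3\varrho/2)\,\E\CC_{fi}\le\exp(3\varrho/2)\Ltwo{\CC_{fi}} .
\]
Let $\bar\CC=(I-\E A)^{-1}$. From $\CC=\bar\CC+\CC(A-\E A)\bar\CC$ we get
\[
(\CC v)_f=(\bar\CC v)_f+\sum_{i\to j}(A_{ij}-\E A_{ij})\,\CC_{fi}\,(\bar\CC v)_j .
\]
Order the edges by increasing head $j$. Then $\CC_{fi}$ depends only on earlier edges. By \eqref{eq:four} and orthogonality, $\Lfour{(\CC v)_f}^2\le3\exp(3\varrho)\Ltwo{(\CC v)_f}^2$. \qed

\section{Proofs for the Total Uncertainty Setting}

\subsection{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

Regard $h$ as an extra column $A_{d+1}$, and put $Z_{d+1}=1$. The identity $Z=h+AZ$ reads $Z_f=\sum_{j=f+1}^{d+1}A_{fj}Z_j$. Hence $Z_j$ depends only on the columns $A_l$ with $l>j$.

Write $A_j-\E A_j=\sum_{i:\,j(i)=j}\xi_ia_i$, with at most $d$ terms per column and fixed vectors $a_i$ supported on $\{1,\dots,j(i)-1\}$. Number the $\xi_i$ so that $j(i)$ is nonincreasing. With $\bar\CC=(I-\E A)^{-1}$ and $\mu=\bar\CC\,\E h$, we obtain
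\[
Z=\mu+\sum_i\xi_i\,Z_{j(i)}\,\bar\CC a_i ,
\]
and $Z_{j(i)}$ depends only on $\xi_1,\dots,\xi_{i-1}$. Let $W_i=Z_{j(i)}/\Ltwo{Z_{j(i)}}$, or $W_i=1$ if this norm is zero. Let the $i$-th row of $L$ be $\Ltwo{Z_{j(i)}}(\bar\CC a_i)^\top$. The norms are computed from
\[
\E Z_f^2=\mu_f^2+\sum_i(\bar\CC a_i)_f^2\,\E Z_{j(i)}^2 ,
\]
which is a triangular system because $(\bar\CC a_i)_f=0$ unless $f<j(i)$.

For the fourth moment, fix $j\le d$ and write the quadratic form $v\mapsto\E(\CC v)_j^2$ as $\sum_l(b_l^\top v)^2$. Conditioning on $h$ gives
\[
\E Z_j^4\le\kappa\,\E\Big(\sum_l(b_l^\top h)^2\Big)^2\le\kappa\Big(\sum_l\Lfour{b_l^\top h}^2\Big)^2\le3\kappa\,(\E Z_j^2)^2 ,
\]
since every Gaussian $X$ has $\E X^4\le3(\E X^2)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

Lemma~\ref{lem:mart} and \eqref{eq:four} give $\E Y^4\le\kappa'(\E Y^2)^2$. We first show that this also holds conditionally. Realize $\xi_1,\dots,\xi_n$ as the unit increments of a Brownian motion on $[0,n]$, with augmented filtration $(\cG_t)$.

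Let $t\in[i-1,i]$ and $j=j(i)$, and condition on $\cG_t$. The columns after $j$ are then known, and so are $Z_j,\dots,Z_{d+1}$. Column $j$ is still Gaussian. The columns before $j$ keep their law and are independent of it. Moreover
\[
(Z_f)_{f<j}=\CC'h',\qquad h'_f=\sum_{l=j}^{d+1}A_{fl}Z_l ,
\]
where $\CC'$ is the leading $(j-1)\times(j-1)$ block of $\CC$. This block has kurtosis at most $\kappa$, and $h'$ is conditionally Gaussian and independent of it. Conditionally, then, $Y$ is again a score minus a constant in an instance of kurtosis at most $\kappa$. Therefore
\[
\E[Y^4\mid\cG_t]\le\kappa'\,\Gamma_t^2,\qquad\text{where }\Gamma_t=\E[Y^2\mid\cG_t].
\]
Martingales of a Brownian filtration have continuous versions. So this inequality holds almost surely for all $t$ at once, and hence at stopping times.

Let $\lambda_k=(16\kappa')^{-k}\Gamma_0$. Let $\sigma_k$ be the first time at which $\Gamma_t\le\lambda_k$, with $\sigma_k=\infty$ if there is none. On $\{\sigma_k<\infty\}$, continuity gives $\Gamma_{\sigma_k}=\lambda_k$. The Paley--Zygmund inequality at time $\sigma_k$ and Markov's inequality at time $\sigma_{k+1}$ give
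\[
\bP\big[Y^2\ge\tfrac{\lambda_k}2\ \big|\ \cG_{\sigma_k}\big]\ge\frac1{4\kappa'},\qquad
\bP\big[Y^2\ge\tfrac{\lambda_k}2,\ \sigma_{k+1}<\infty\ \big|\ \cG_{\sigma_k}\big]\le\frac{2\lambda_{k+1}}{\lambda_k}=\frac1{8\kappa'} .
\]
Thus $\bP[\sigma_{k+1}<\infty]\le(1-\frac1{8\kappa'})\,\bP[\sigma_k<\infty]$. Since $\Gamma_n=Y^2$, the event $Y^2\le\lambda_k$ implies $\sigma_k<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

For $I=\{j+1,\dots,l\}$, let $g=(\E[H\xi_iV_i\mid\cF_j])_{i\in I}$, so that $K_I=\operatorname{Re}\E[gg^*]$ on $I\times I$ and $K_I$ vanishes elsewhere. Given $\cF_j$, the variables $\xi_iV_i$ with $i\in I$ are orthogonal and have second moments at most $\Lambda^2$. Since $|H|\le1$, Bessel's inequality gives $\|g\|\le\Lambda$. Hence $\tr K_I\le\Lambda^2$.

Let the intervals be $I_1<\dots<I_m$, and let $j_b$ be the index just before $I_b$. Put
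\[
R_b=\sum_{i\in I_b}r_i\xi_iV_i,\qquad Q_b=\sum_{i\in I_b}r_i^2V_i^2,\qquad E_b=\exp(\ii\theta R_b+\theta^2Q_b/2),\qquad D_b=E_1\cdots E_b ,
\]
with $D_0=1$. Integrating out the $\xi_i$ one at a time, last first, gives $\E[E_b\mid\cF_{j_b}]=1$. Also $|D_b|\le C_0:=\exp(2\theta^2\Lambda^2)$. We have the identity
\[
\exp(\ii\theta T(z+r))=\exp(\ii\theta r_0)\,\exp\big(\ii\theta T(z)-\theta^2Q(r^2)/2\big)\,D_m .
\]
It follows that
\[
\big|\E\exp(\ii\theta T(z+r))-\E[HD_m]\big|\le|\theta r_0|+\tfrac12C_0\theta^2\,\Ltwo{Q(r^2)-Q(q)} .
\]

It remains to bound $\E[H(D_m-1)]$. With $\Delta_b=E_b-1-\ii\theta R_b$,
\[
D_m-1=\ii\theta\sum_bD_{b-1}R_b+\sum_bD_{b-1}\Delta_b .
\]
For the first sum, conditioning on $\cF_{j_b}$ gives $|\E[HD_{b-1}R_b]|\le C_0\,(r^\top K_{I_b}r)^{1/2}$.

For the second sum, note that $|\Delta_b|\le\exp(\theta^2Q_b/2)-1+\theta^2R_b^2/2$. We have $Q_b\le\Lambda^2\|r_{I_b}\|^2\le4\Lambda^2$, and \eqref{eq:four} gives $\Lfour{R_b}^2\le3\Lambda^2\|r_{I_b}\|^2$. So $\Ltwo{\Delta_b}\le C_1\|r_{I_b}\|^2$ for some $C_1=C_1(\theta,\Lambda)$. Since $\E[\Delta_b\mid\cF_{j_b}]=0$, the terms $D_{b-1}\Delta_b$ are orthogonal. Their sum therefore has $L^2$-norm at most $C_0C_1(\sum_b\|r_{I_b}\|^4)^{1/2}$. As $|H|\le1$, the lemma follows. \qed

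\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We obtain a factor $(1+\eps)^4\gamma_p$ in cost and a loss of $9\eps$ in probability. The theorem follows by decreasing $\eps$.

\paragraph{Step 1: Constants.}
By Lemma~\ref{lem:anti}, choose $a\in(0,\frac12]$ such that $\bP[|Y|\le4a\Ltwo{Y}]\le\eps$ for every nonzero $Y=S(e)-x$. Put $\Lambda=4\sqrt{3\kappa}/(a\eps)$.

Let $\chi$ equal $0$ on $(-\infty,0]$, equal $1$ on $[a,\infty)$, and be linear in between. By Fej\'er's theorem, there is a trigonometric polynomial $\psi:\R\to[0,1]$ with $|\psi-\chi|\le\eps$ on $[-4/\sqrt\eps,4/\sqrt\eps]$. Let $\Theta$ be its finite set of frequencies.

All of these depend only on $\kappa$ and $\eps$, as do the constants hidden in $O(\cdot)$ below. Finally, let $\eta>0$ be sufficiently small in terms of $\kappa$ and $\eps$, and put
\[
\tau=\eta^{12},\qquad\nu=3\eta^6,\qquad k=\lceil\Lambda^4/\eta^2\rceil .
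\]
Let $\mathcal Q$ be the set of $q\in\frac1k\mathbb Z_{\ge0}^n$ with $\sum_iq_i\le1$. It has at most $(n+1)^k$ elements.

\paragraph{Step 2: Normalizing a best response.}
Let $e^\star$ be a best response at a level $\delta\le\frac12$, so that $\Ltwo{S(e^\star)}\ge\alpha/\sqrt2$. We define $e^\circ=\lambda e^\star$ with $0<\lambda\le1+\eps$.
\begin{itemize}
\item If $\Ltwo{S(e^\star)}>\alpha/a$, choose $\lambda$ so that $\Ltwo{S(e^\circ)}=\alpha/a$. Then $\bP[|S(e^\circ)|<\alpha]\le\eps$, while $\bP[S(e^\circ)>0]\ge\pi(e^\star)$.
\item If $\Ltwo{S(e^\star)-\alpha}<\eps^2\alpha/4$, choose $\lambda=1+\eps$. Then $S(e^\circ)-\alpha$ is within $\eps^2\alpha/2$ of the constant $\eps\alpha$ in $L^2$, so $\pi(e^\circ)\ge1-\eps^2/4$.
\item Otherwise choose $\lambda=1$.
\end{itemize}
In all cases $\beta(e^\circ)=\beta(e^\star)$, $\pi(e^\circ)\ge\pi(e^\star)-\eps$, and
\[
\alpha/2\le\Ltwo{S(e^\circ)}\le2\alpha/a,\qquad\Ltwo{S(e^\circ)-\alpha}\ge\eps^2\alpha/4 .
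\]

The matrix $\E[ZZ^\top]$ is rational of polynomial bit size, so its nonzero eigenvalues lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, where $\mathrm{poly}$ denotes a polynomial in the input length. Projecting $e^\star$ onto its range leaves the score unchanged almost surely. Optimality of $e^\star$ therefore gives $\Cost(e^\star)\le2^{\mathrm{poly}}\Ltwo{S(e^\star)}$, and the same holds for $e^\circ$ by homogeneity. Also $\Ltwo{S(e^\circ)}\le2^{\mathrm{poly}}\|e^\circ\|$. Hence $\|e^\circ\|$, $\Cost(e^\circ)$ and $\Ltwo{S(e^\circ)-\alpha}$ all lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$.

We can thus enumerate polynomially many \emph{guesses} $(s,s',b,m_\des,m_\und)$, with $m_\des,m_\und\in[0,1]$, such that for every $e^\star$ one of them satisfies
\begin{equation}\label{eq:guess}
\begin{gathered}
\frac{\Ltwo{S(e^\circ)-\alpha}}{s},\ \frac{\|e^\circ\|}{s'}\in\Big[\frac14,\frac12\Big],\qquad
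\frac{b}{\Cost(e^\circ)}\in[1+\eps,(1+\eps)^2],\\
\big|\,\|e^\circ_{\mathcal X}/s'\|^2-m_{\mathcal X}\big|\le\eta\quad\text{for }\mathcal X\in\{\des,\und\}.
\end{gathered}
\end{equation}
For each guess, define the affine map
\[
u(e)=\Big(\frac{\mu^\top e-\alpha}{s},\ \frac{Le}{s},\ \frac e{s'}\Big)\in\R^{1+n+d},
\]
with coordinates numbered from $0$. The objects $T$, $Q$ and $K_I$ ignore the last $d$ coordinates.

\paragraph{Step 3: The algorithm.}
By sampling, compute an empirical version $\widehat G\succeq0$ of the matrix $(\E V_i^2V_j^2)_{i,j}$ with entrywise error at most $\eta^2$. Then
\begin{equation}\label{eq:gram}
\big|t^\top\widehat Gt-\Ltwo{Q(t)}^2\big|\le4\eta^2\qquad\text{whenever }\|t\|_1\le2 .
\end{equation}
For each guess, build a tree of centers $z\in\R^{1+n+d}$ with root $0$ and depth $\lceil1/\tau\rceil$. At each node $z$, do the following.

\begin{enumerate}
\item For every $q\in\mathcal Q$, $\theta\in\Theta$ and interval $I$, compute a symmetric estimate $\widehat K$ of $K_{I,z,q,\theta}$ with error at most $\tau$ in trace norm.

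\item For every $q\in\mathcal Q$, consider the following program. Its variable is the moment matrix $\E[(1,e)(1,e)^\top]$ of a random profile $e$, that is, any positive semidefinite matrix with top left entry $1$. Both $M=\E[(u(e)-z)(u(e)-z)^\top]$ and $t=(M_{ii})_{i=1}^n$ are linear in this variable.
\begin{equation}\label{eq:prog}
\begin{aligned}
\min\quad&\|M\|_F^2\\
\text{s.t.}\quad&\tr M\le1,\qquad(t-q)^\top\widehat G\,(t-q)\le9\eta^2,\qquad\sum_fc_f(\E e_f^2)^{p/2}\le b^p,\\
&\big|\,\E\|e_{\mathcal X}/s'\|^2-m_{\mathcal X}\big|\le2\eta\quad\text{for }\mathcal X\in\{\des,\und\}.
\end{aligned}
\end{equation}
The program is convex because $p\ge2$. Run the ellipsoid method for polynomially many steps to find a feasible point whose value is within $\tau^2$ of the optimum. If no feasible point is found, skip this $q$.

\item For every solution found, draw polynomially many samples from the Gaussian distribution with those moments, and add them to the list.

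\item Let $\mathcal V(z)$ consist of the coordinate vectors, an orthonormal eigenbasis of each $\widehat K$, and an orthonormal eigenbasis of each $M$ found. The children of $z$ are $z\pm\sqrt\tau\,v$ for $v\in\mathcal V(z)$.
\end{enumerate}

The tree has constant depth and polynomial degree. To estimate $K_I$ for $I=\{j+1,\dots,l\}$, let primes denote a copy in which $\xi_1,\dots,\xi_j$ are kept and the remaining variables are resampled. For $i,i'\in I$,
\[
(K_I)_{ii'}=\operatorname{Re}\E\big[H\xi_iV_i\,\overline{H'}\xi'_{i'}V'_{i'}\big],
\]
and the integrand has second moment at most $\Lambda^4$. With polynomially many fresh samples for each estimate, all estimates are accurate with probability at least $0.995$. We assume from now on that they are.

\paragraph{Step 4: Some center fits $e^\circ$.}
Take the guess satisfying \eqref{eq:guess}, and let $u^\circ=u(e^\circ)$, so that $\|u^\circ\|^2\le\frac12$. Walk down from the root. If some $v\in\mathcal V(z)$ has $\langle v,u^\circ-z\rangle^2>\tau$, then one of the children $z\pm\sqrt\tau v$ decreases $\|u^\circ-z\|^2$ by at least $\tau$, and we move there. The walk stops within $1/(2\tau)$ moves, at a node $z$ whose residual $r=u^\circ-z$ satisfies
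\begin{equation}\label{eq:regular}
\|r\|^2\le\tfrac12,\qquad\langle v,r\rangle^2\le\tau\quad\text{for all }v\in\mathcal V(z).
\end{equation}
In particular $r_i^2\le\tau$ for all $i$. Expanding $r$ in the eigenbasis of $\widehat K$ gives, for all $I$, $q\in\mathcal Q$ and $\theta\in\Theta$,
\[
r^\top K_Ir\le r^\top\widehat Kr+\tau\le\tau(\Lambda^2+\tau)+\tau=O(\tau).
\]

Draw $k$ independent indices, each equal to $i\in\{1,\dots,n\}$ with probability $r_i^2$ and void otherwise. Their frequency vector $q\in\mathcal Q$ has $\E_q\Ltwo{Q(q)-Q(r^2)}^2\le\Lambda^4/k\le\eta^2$. Fix a $q\in\mathcal Q$ with $\Ltwo{Q(q)-Q(r^2)}\le\eta$.

Any sequence of weights in $[0,\eta^2]$ with sum at most $1$ can be cut greedily into at most $1+\eta^{-2}$ intervals, each of weight at most $2\eta^2$. Do this for the weights $r_i^2$. Then $\sum_I\|r_I\|^4\le2\eta^2$, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:opt-close}
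\big|\E\exp(\ii\theta T(u^\circ))-\E H_{z,q,\theta}\big|=O(\eta+\eta^{-2}\sqrt\tau)=O(\eta)\qquad(\theta\in\Theta).
\end{equation}

By \eqref{eq:guess}, \eqref{eq:gram} and \eqref{eq:regular}, the point mass at $e^\circ$ satisfies every listed constraint of \eqref{eq:prog} for $(z,q)$ with slack. Its matrix $M$ is $rr^\top$. Adding a covariance $2^{-\mathrm{poly}}I$ shows that the feasible set contains a ball of radius $2^{-\mathrm{poly}}$, and the trace constraint places it inside a ball of radius $2^{\mathrm{poly}}$. So the ellipsoid method succeeds on this program.

Let $M$ be the matrix it returns, and let $M_0$ be the exact minimizer. Since $M_0$ is the projection of $0$ onto a convex set, $\langle M_0,M'\rangle\ge\|M_0\|_F^2$ for every feasible $M'$. Taking $M'=M$ gives
\[
\|M-M_0\|_F^2\le\|M\|_F^2-\|M_0\|_F^2\le\tau^2 .
\]
Taking $M'=rr^\top$, and applying \eqref{eq:regular} to the eigenbasis of $M$, gives
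\[
\|M_0\|_F^2\le r^\top M_0r\le r^\top Mr+\tau\le2\tau .
\]
Hence $\|M\|_F\le\sqrt{2\tau}+\tau\le\nu$, and so $M\preceq\nu I$.

\paragraph{Step 5: Rounding.}
Consider any solution of \eqref{eq:prog} with $M\preceq\nu I$. Let $e$ be a Gaussian sample with its moments, and put $\tilde r=u(e)-z$. Call $e$ \emph{good} if:
\begin{enumerate}
\item[(i)] $\|\tilde r\|\le2$, and $|\,\|e_{\mathcal X}/s'\|^2-m_{\mathcal X}|\le3\eta$ for $\mathcal X\in\{\des,\und\}$;
\item[(ii)] $|\E_\xi\exp(\ii\theta T(u(e)))-\E H_{z,q,\theta}|\le\sqrt\eta$ for all $\theta\in\Theta$;
\item[(iii)] $\Cost(e)\le(1+\eps)\gamma_pb$.
\end{enumerate}
We show that $e$ is good with probability at least $\eps/4$.

The vectors $\tilde r$ and $u(e)$ have the same covariance, which is at most $\nu I$. If $g$ is either of them and $0\preceq D\preceq I$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
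\operatorname{Var}(g^\top Dg)\le4\nu\,\E[g^\top Dg].
\end{equation}
By Chebyshev's inequality, (i) fails with probability $O(\nu/\eta^2)$.

For (ii), use the greedy partition for the weights $t_i=M_{ii}\le\nu\le\eta^2$. We bound the expectation over $e$ of each term in Lemma~\ref{lem:compare}.
\begin{itemize}
\item $\E|\tilde r_0|\le\sqrt\nu$.
\item Applying \eqref{eq:poincare} for each fixed $\xi$ gives $\E_e\Ltwo{Q(\tilde r^2)-Q(t)}^2\le4\Lambda^4\nu$. By \eqref{eq:gram} and \eqref{eq:prog}, $\Ltwo{Q(t)-Q(q)}\le4\eta$.
\item Since $\tilde r$ is Gaussian, $\E\sum_I\|\tilde r_I\|^4\le3\sum_I(\sum_{i\in I}t_i)^2\le6\eta^2$.
\item $\E[\tilde r^\top K_I\tilde r]=\tr(K_IM)\le\Lambda^2\nu$, so the last term has expectation $O(\eta^{-2}\sqrt\nu)$.
\end{itemize}
The total is $O(\eta)$. By Markov's inequality, the probability that (i) holds and (ii) fails is $O(\sqrt\eta)$.

For (iii), we use the fact that every Gaussian $X$, centered or not, satisfies $\E|X|^p\le\gamma_p^p(\E X^2)^{p/2}$ when $p\ge2$. To see this, let $G,G'$ be independent standard Gaussians and let $\phi(x)=\E|\sqrt x+G|^p$. The variable $(\sqrt x+G)^2$ is chi-square with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $x/2$. Let $w_j$ be the $(p/2)$-th moment of a chi-square variable with $1+2j$ degrees of freedom. The sequence $w_j$ is convex, because $y\mapsto y^{p/2}$ is convex and each increase of $j$ adds an independent copy of the same nonnegative variable. Hence $\phi''(x)=\frac14\E[w_{J+2}-2w_{J+1}+w_J]\ge0$. Jensen's inequality now gives
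\[
\phi(x)\le\E\phi(xG'^2)=\E|\sqrt x\,G'+G|^p=\gamma_p^p(1+x)^{p/2},
\]
and the fact follows by scaling (it is trivial for constants). Thus $\E\,\Cost(e)^p\le\gamma_p^pb^p$, and (iii) holds with probability at least $1-(1+\eps)^{-p}\ge\eps/2$.

For small $\eta$, a sample is therefore good with probability at least $\eps/4$. Goodness does not refer to $e^\star$, and there are polynomially many programs. So with probability at least $0.995$, every solution with $M\preceq\nu I$ contributes a good sample to the list.

\paragraph{Step 6: Conclusion.}
Let $e$ be a good sample for the program of Step~4. By (iii) and \eqref{eq:guess}, $\Cost(e)\le(1+\eps)^4\gamma_p\Cost(e^\star)$. By (i), the quantities $\|e_{\mathcal X}/s'\|^2$ and $\|e^\circ_{\mathcal X}/s'\|^2$ differ by at most $4\eta$. Since $\|e^\circ/s'\|\ge\frac14$, this gives $|\beta(e)-\beta(e^\star)|=O(\sqrt\eta)\le\eps$.

For $x\in\{e,e^\circ\}$, put $Y(x)=(S(x)-\alpha)/s$. We have $\|z\|\le2$, and so $\|u(x)\|\le4$. Since $\E(W_i-V_i)^2\le3\kappa/\Lambda^2$, orthogonality gives $\Ltwo{Y(x)-T(u(x))}\le a\eps$ and $\Ltwo{T(u(x))}\le4$. The function $\chi$ is $(1/a)$-Lipschitz, and $\bP[|T(u(x))|>4/\sqrt\eps]\le\eps$. Hence
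\[
\big|\E\chi(Y(x))-\E\psi(T(u(x)))\big|\le3\eps .
\]
By \eqref{eq:opt-close} and (ii), $|\E\psi(T(u(e)))-\E\psi(T(u^\circ))|=O(\sqrt\eta)\le\eps$. Finally, $\Ltwo{Y(e^\circ)}\ge\frac14$, so $\bP[|Y(e^\circ)|\le a]\le\eps$. Altogether,
\[
\pi(e)\ge\E\chi(Y(e))\ge\E\chi(Y(e^\circ))-7\eps\ge\pi(e^\circ)-8\eps\ge\pi(e^\star)-9\eps ,
\]
as required. \qed

\section{Proofs of the Computational Limits}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the theorem of~\cite{GRSW} on $\ell_p$ subspace approximation by a hyperplane, in the following form. \emph{For fixed $p>2$ and $1<\rho'<\gamma_p$, it is NP-hard, given a rational matrix $B$, to distinguish $\min_{\|x\|=1}\|Bx\|_p\le1$ from $\min_{\|x\|=1}\|Bx\|_p\ge\rho'$.} Fix $\rho'\in(\rho,\gamma_p)$, and fix $\zeta\in(0,1)$ with $(\rho'-\zeta)(1-\zeta)>\rho(1+\zeta)$.

\paragraph{A gadget in which noise helps.}
Let $\Phi$ be the standard normal distribution function. Choose a rational $m>0$ such that $1-\Phi(m)$ lies in the given interval. Let $U\sim\cN(m,1)$ and $G,G'\sim\cN(0,1)$ be independent, and put $N=(1/m-U)G$. For $a\in\R$ and $t,w\ge0$, define
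\[
F(a,t,w)=\bP[aU+tN+wG'\ge1],\qquad t_*(\lambda)=\inf\{t\ge0:\ F(a,t,w)\ge\lambda\text{ for some }a,w\}.
\]

Given $G$ with $sG<1$, the event $U+sN>0$ has probability $g(sG)$, where $g(y)=\Phi\big(m+\frac{y}{m(1-y)}\big)$. A direct computation gives $g''(0)=\Phi'(m)/m$. Expanding on the event $|sG|\le\frac12$, whose complement is exponentially unlikely, we find
\[
\bP[U+sN>0]=\Phi(m)+\frac{\Phi'(m)}{2m}s^2+O(s^3)\qquad(s\downarrow0).
\]
The left side is $\lim_{a\to\infty}F(a,sa,0)$. So $t_*$ is finite on some nonempty interval $(\Phi(m),\lambda_1)$.

The mean of the Gaussian $aU+wG'$ is at most $m$ times its standard deviation. Chebyshev's inequality for $N$ therefore gives
\[
F\le\Phi(m)+4t^2\,\E N^2,\qquad\text{and}\qquad F\le\Phi(m+Rt/w)+\E N^2/R^2\quad\text{for }R,w>0 .
\]
Let $\lambda>\Phi(m)$. The first bound shows that $t_*(\lambda)>0$. The second, with $R$ large, gives a constant $C_\lambda$ such that
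\begin{equation}\label{eq:w}
F(a,t,w)\ge\lambda\quad\Longrightarrow\quad w\le C_\lambda t .
\end{equation}

The function $t_*$ is monotone, so it has continuity points in $(\Phi(m),\lambda_1)$ arbitrarily close to $\Phi(m)$. Near such a point we can choose a rational $\delta$ in the given interval, and rationals $\eps,b>0$, such that $1-\delta-2\eps>\Phi(m)$ and
\[
t_*(1-\delta)<b<(1+\zeta)\,t_*(1-\delta-2\eps).
\]
Fix $(a_0,t_0,w_0)$ with $F(a_0,t_0,w_0)\ge1-\delta$ and $t_0<b$.

\paragraph{The instance.}
Let $B$ have $k$ rows and $\ell$ columns, and let $\Omega$ be a sufficiently large polynomial in $k$ and $\ell$. There are $\ell$ \emph{input} features, $k$ \emph{check} features, and three further features $v,o,o'$. Put $\alpha=1$. All weights are independent.
\begin{itemize}
\item \emph{Edges.} Input $i$ has an edge of known weight $-B_{ji}$ to check $j$, and an edge of weight $\cN(0,1)$ to $v$. There is an edge $v\to o$ of known weight $-1$.
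\item \emph{Classifier.} The weight is $U$ on $o$, $1/m$ on $v$, $\cN(0,1)$ on $o'$, $\cN(0,\Omega^2)$ on each check, and $0$ on each input.
\item \emph{Costs.} The multiplier $c_f$ is $1$ on the checks, $\Omega$ on $v$, and $1/\Omega$ elsewhere.
\end{itemize}
No path has two uncertain edges. Let $x$ and $y$ be the efforts on the inputs and on the checks. The score then has the law of
\[
e_oU+\|x\|N+wG'+e_v(1/m-U),\qquad\text{where }w^2=e_{o'}^2+\Omega^2\|y-Bx\|^2 .
\]

\paragraph{Completeness.}
Take any $x$ with $\|x\|=t_0$, and set $y=Bx$, $e_o=a_0$, $e_{o'}=w_0$ and $e_v=0$. This profile passes with probability at least $1-\delta$, so the instance is always feasible. In the first case of the gap problem, we can choose $x$ with $\|Bx\|_p\le t_0$. Then
\[
\Cost(e)^p\le t_0^p+(\ell t_0^p+|a_0|^p+w_0^p)/\Omega\le b^p .
\]

\paragraph{Soundness.}
In the second case, suppose that $\pi(e)\ge1-\delta-\eps$ and $\Cost(e)\le\rho b$. Then $|e_v|\le\rho b\,\Omega^{-1/p}$, so $\bP[|e_v(1/m-U)|>\zeta]\le\eps$. It follows that
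\[
F\Big(\frac{e_o}{1-\zeta},\frac{\|x\|}{1-\zeta},\frac w{1-\zeta}\Big)\ge1-\delta-2\eps .
\]
Hence $\|x\|>b(1-\zeta)/(1+\zeta)$. By \eqref{eq:w}, also $\|y-Bx\|_p\le kw/\Omega\le\zeta\|x\|$. Therefore
\[
\Cost(e)\ge\|y\|_p\ge(\rho'-\zeta)\|x\|>\rho b ,
\]
a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:deep}}\label{app:deep}

For a loopless digraph, let $\mathrm{val}\ge\frac12$ be the largest fraction of arcs that point forward in an ordering of its vertices. This is the Maximum Acyclic Subgraph problem. By~\cite{PY,ALMSS}, there is $\eps>0$ for which it is NP-hard, given a digraph and $\lambda\in[\frac12+4\eps,1]$, to distinguish $\mathrm{val}\ge\lambda$ from $\mathrm{val}\le\lambda-4\eps$. Let the digraph have $k$ vertices and at most $k^2$ arcs. Below, $o(1)$ refers to $k\to\infty$. Put $1-\delta=\lambda-\eps$, $\alpha=1$, $\ell=k^{40}$ and $b=2^{\ell+1}k^7$.

Create a feature for every vertex and for every arc $j=(u,v)$. Every vertex feature has an edge to feature $j$ with variance $2k^{-4}$. Its mean is $1$ from $v$, $-1$ from $u$, and $0$ from the other vertices. From each $j$ starts a private path of $\ell$ edges, whose weights have mean $1$ and variance $\ell^{-1/2}$. The classifier has weight $1$ on the ends of these paths and $0$ elsewhere.

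Vertex features have $c_f=1$. All other features have $c_f=2^{\mathrm{poly}(k)}$, chosen so large that, in a profile of cost at most $\rho b$, the effort on them contributes at most $1/k$ to the score in $L^2$.

An effort $x\ne0$ on the vertex features produces the score $S=\sum_jP_jX_j$. Here $P_j$ is the product of the weights on the path of $j$, and $X_j\sim\cN(x_v-x_u,\,2k^{-4}\|x\|^2)$. With probability $1-o(1)$, uniformly in $x$:
\begin{itemize}
\item all path weights are at least $\frac12$;
\item $k^{-5}\|x\|\le|X_j|\le2\|x\|$ for all $j$;
\item the largest $|P_j|$, say $|P_J|$, is at least $k^8$ times each of the others.
\end{itemize}
The first two claims follow from Gaussian tail and density bounds. For the third, $\log|P_j|$ is a sum of $\ell$ i.i.d.\ terms with variance $\Theta(\ell^{-1/2})$ and third absolute central moment $O(\ell^{-3/4})$. By the Berry--Esseen theorem, two such sums are within $8\log k$ of each other with probability $O(k^{-10}\log k)$, and there are at most $k^4$ pairs.

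On this event, $S$ has the sign of $X_J$, and $|S|\ge2^{-\ell-1}k^{-5}\|x\|$. The index $J$ is uniform and independent of the $X_j$. Moreover, $X_j$ has the law of $x'_v-x'_u$, where $x'\sim\cN(x,k^{-4}\|x\|^2I)$. Consequently,
\[
\bP[S>0]=\E\big[\text{fraction of arcs that point forward in the ordering by }x'\big]+o(1).
\]

If $\mathrm{val}\le\lambda-4\eps$, every profile of cost at most $\rho b$ therefore has $\pi(e)\le\lambda-4\eps+o(1)<1-\delta-\eps$. If $\mathrm{val}\ge\lambda$, let $x$ be $2^{\ell+1}k^5$ times the vector of ranks in an optimal ordering. Then $x'$ induces the same ordering with probability $1-o(1)$, and $|S|\ge1$ on the event above. This profile has cost at most $b$ and passes with probability at least $\lambda-o(1)\ge1-\delta$. \qed

\end{document}
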